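\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharing the revenues from broadcasting sports leagues without additivity or anonymity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berganti\~{n}os and Moreno-Ternero characterized several families of rules for sharing broadcasting revenues by means of additivity, anonymity and one or two further axioms. We weaken the first two axioms, for leagues with at least three teams and integer audiences. Our key axiom is betweenness: when two seasons are pooled, the share of a team lies between its two shares, strictly if they differ. We first show that, under anonymity, the case of equal shares already implies additivity. Our main result then dispenses with anonymity. Betweenness, continuity, weak equal treatment of equals and a non-triviality condition characterize a new family, the weighted score rules. From it we obtain a counterpart of each of their theorems, in which additivity is weakened to betweenness and continuity, and anonymity is weakened to weak equal treatment of equals or dropped. With essential team, concede-and-divide is still the only rule. In the other cases, we obtain explicit families that include non-additive rules.
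\end{abstract}

\newpage

\section{Introduction}

A sports league that sells its television rights as a package has to decide how much of the proceeds goes to each club. The outcome is usually reported as a list of percentages, and a club can easily compare its percentage across seasons. This paper shows that very simple requirements on such comparisons go a long way towards determining the sharing rule.

We work with the \textit{broadcasting problem} of Berganti\~{n}os and Moreno-Ternero (2020a). Each pair of teams meets twice, each viewer of a game brings in one unit of revenue, and a rule divides the total on the basis of the matrix of audiences. Its axiomatic theory was developed in Berganti\~{n}os and Moreno-Ternero (2020b, 2021, 2022a, 2022b, 2022c, 2023a, 2023b).

Our point of departure is Berganti\~{n}os and Moreno-Ternero (2023b). Each of its four theorems assumes \textit{additivity} and \textit{anonymity}, two axioms that together characterize the \textit{general rules} (Berganti\~{n}os and Moreno-Ternero, 2023a). Adding \textit{null team} leads to the generalized split rules, and adding \textit{essential team} leads to concede-and-divide. \textit{Maximum aspirations} leads to the extended $EC$ rules. \textit{Home} or \textit{away order preservation} leads to the extended $UC$ rules when combined with \textit{weak upper bound}, and to the extended $UE$ rules when combined with \textit{non-negativity}.

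As long as \textit{additivity} is kept, the effect of relaxing \textit{anonymity} to \textit{weak equal treatment of equals} is known (Berganti\~{n}os and Moreno-Ternero, 2022a, 2022c). But \textit{additivity} is demanding, as it determines the whole rule from the problems with a single viewer. The recent survey by Berganti\~{n}os and Moreno-Ternero (2026) lists the reliance on it as one of two caveats to these characterizations. The alternative reported there is Berganti\~{n}os and Moreno-Ternero (2020b), where axioms prescribing how to divide the revenue from extra viewers single out three specific rules.

We keep only the ordinal content of \textit{additivity}. Suppose that two seasons are pooled. \textit{Reinforcement} says that a team obtaining the same share of the revenue in both seasons obtains that share in the pool. \textit{Betweenness} adds that, if the two shares differ, the pooled share lies strictly between them. It does not say where in the interval, and the position may vary with the team and with the two seasons. We also use a \textit{continuity} axiom. All three axioms follow from \textit{additivity}, and together they are strictly weaker than it. Throughout, there are at least three teams and audiences are integers (Remark \ref{real} treats real audiences).

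Our first result (Theorem \ref{thm:general}) is that \textit{reinforcement} and \textit{anonymity} characterize the general rules. No continuity is needed. Hence, \textit{reinforcement} can take the place of \textit{additivity} in all four theorems mentioned above.

Our main result (Theorem \ref{thm:main}) weakens both axioms at once. It states that \textit{betweenness}, \textit{continuity}, \textit{weak equal treatment of equals} and \textit{sensitivity} characterize a new family, which we call the \textit{weighted score rules}. Here, \textit{sensitivity} only asks that the rule depart from equal division at some symmetric matrix. In a weighted score rule, each team collects a score from the viewers of its games. Its share exceeds $1/n$ by the excess of its score over the average score, divided by a weighted count of all viewers. With $n$ teams, the family is described by $n^{2}$ parameters, against two for the general rules.

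We then return to the four theorems (Theorem \ref{thm:five}). In each of them we replace \textit{additivity} by \textit{betweenness} and \textit{continuity}, and \textit{anonymity} by \textit{weak equal treatment of equals}, and we describe all the rules that remain. \textit{Sensitivity} need not be assumed for this, and no separate impartiality axiom is needed in the presence of home or away order preservation. With \textit{essential team}, concede-and-divide is still the only rule. With \textit{null team}, we obtain rules that divide the revenue in proportion to scores. The other three combinations give families defined by explicit inequalities. We also obtain a stronger version of the original characterizations of the equal-split rule and concede-and-divide (Corollary \ref{cor:ES}).

Our axioms and arguments have precedents in other fields. \textit{Reinforcement} and \textit{continuity} are modelled on the axioms of Smith (1973) and Young (1975) for voting rules. \textit{Betweenness} comes from choice under risk (Dekel, 1986; Chew, 1989), where ratios of linear functions appear as weighted utility (Chew, 1983). The closest result to Theorem \ref{thm:main} in the literature that we know of is due to Billot et al.\ (2005); see also Hamze Bajgiran and Owhadi (2021). They derive weighted averages by requiring that the \emph{vector} assigned to a pooled database be a convex combination of the two separate vectors. That amounts to assuming that all coordinates use the same mixing coefficient. In our setting this property is a conclusion, and it fails without impartiality (Remark \ref{indep main}). Finally, extracting a Cauchy equation from a fixed sum with three or more terms, as we do in Theorem \ref{thm:general}, is a classical device (e.g., Acz\'{e}l and Wagner, 1980), and the idea that such a sum constrains families of hyperplanes, which guides the proof of Theorem \ref{thm:main}, comes from web geometry (Blaschke and Bol, 1938). Our proofs do not invoke results from these works.

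Section 2 presents the model, the rules and the axioms. Section 3 deals with anonymous rules. Section 4 contains the main theorem and its consequences. Section 5 concludes.

\section{The model}

Let $N=\{1,\dots ,n\}$ be the set of teams, with $n\geq 3$. Let $\MM$ be the vector space of real $n\times n$ matrices with zero diagonal, and let $\MM_{++}$ consist of those whose off-diagonal entries are positive. A \textit{problem} is a non-zero matrix $A\in \MM$ with non-negative integer entries. The entry $a_{ij}$ is the number of viewers of the game in which $i$ hosts $j$. The set of problems is $\PP$.\footnote{Leaving out the zero matrix is harmless, as each of the impartiality axioms below gives every team zero there.} The home audience, away audience and total audience of team $i$, and the revenue of the league, are
\begin{equation*}
h_{i}(A)=\sum_{j}a_{ij},\quad v_{i}(A)=\sum_{j}a_{ji},\quad \alpha_{i}(A)=h_{i}(A)+v_{i}(A),\quad ||A||=\sum_{j,k}a_{jk}.
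\end{equation*}
For $i\neq j$, the \textit{unit problem} $\one^{ij}$ has entry $1$ in position $(i,j)$ and $0$ elsewhere. We also write
\begin{equation*}
E^{ij}=\one^{ij}+\one^{ji},\qquad T^{i}=\sum_{j\neq i}E^{ij},\qquad J=\sum_{i}\sum_{j\neq i}\one^{ij}.
\end{equation*}

\subsection{Rules}

A \textbf{rule} is a map $R:\PP\rightarrow \RR^{N}$ with $\sum_{i}R_{i}(A)=||A||$ for all $A\in \PP$. When the rule is understood, we write
\begin{equation*}
s_{i}(A)=\frac{R_{i}(A)}{||A||}
\end{equation*}
for the \textit{share} of team $i$. The following family comes from Berganti\~{n}os and Moreno-Ternero (2022c, 2023a).

\medskip\noindent\textbf{General rules}. For $x,y,z\in \RR$ with $x+y+nz=1$,
\begin{equation*}
G_{i}^{xyz}(A)=x\,h_{i}(A)+y\,v_{i}(A)+z||A||.
\end{equation*}

Those with $z=0$ are the \textit{generalized split rules}. The family also contains the \textit{uniform rule}, the \textit{equal-split rule} and \textit{concede-and-divide}:
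\begin{equation*}
U_{i}(A)=\frac{||A||}{n},\qquad ES_{i}(A)=\frac{\alpha _{i}(A)}{2},\qquad CD_{i}(A)=\frac{(n-1)\alpha _{i}(A)-||A||}{n-2}.
\end{equation*}

We now define the new family. Let $p\in \RR^{N}$ and $q_{k}=1-p_{k}$. A team earns $p_{k}$ points per viewer when it hosts $k$, and $q_{k}$ points per viewer when it visits $k$. Its \textit{score}, and the excess of that score over the average, are
\begin{equation*}
V_{i}(A)=\sum_{k\neq i}\left( p_{k}a_{ik}+q_{k}a_{ki}\right) ,\qquad D_{i}(A)=V_{i}(A)-\frac{1}{n}\sum_{j}V_{j}(A).
\end{equation*}
Let $(w_{ij})_{i\neq j}$ be \textit{weights} that are either all positive or all negative, and let $w(A)=\sum_{i\neq j}w_{ij}a_{ij}$.

\medskip\noindent\textbf{Weighted score rules}. For $p$ and $w$ as above,
\begin{equation*}
W_{i}^{pw}(A)=\left( \frac{1}{n}+\frac{D_{i}(A)}{w(A)}\right) ||A||.
\end{equation*}

A general rule with $x+y\neq 0$ is the weighted score rule with $p_{k}=\frac{x}{x+y}$ and $w_{ij}=\frac{1}{x+y}$. In particular, $p_{k}=\frac{1}{2}$ gives $ES$ if $w_{ij}=1$, and $CD$ if $w_{ij}=\frac{n-2}{2(n-1)}$. The choice $w_{ij}=p_{j}+q_{i}$ makes $w$ the sum of the scores, and gives the next subfamily.

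\medskip\noindent\textbf{Proportional score rules}. For $p\in \RR^{N}$ with $|p_{i}-p_{j}|<1$ for all $i,j$,
\begin{equation*}
PS_{i}^{p}(A)=\frac{V_{i}(A)}{\sum_{j}V_{j}(A)}\,||A||.
\end{equation*}

Two formulas will be useful. Under $W^{pw}$, the shares in $\one^{ij}$ of the host, the visitor and any other team are, respectively,
\begin{equation}
x_{ij}=z_{ij}+\frac{p_{j}}{w_{ij}},\qquad y_{ij}=z_{ij}+\frac{q_{i}}{w_{ij}},\qquad z_{ij}=\frac{1}{n}\left( 1-\frac{p_{j}+q_{i}}{w_{ij}}\right) .  \label{unit}
\end{equation}
Moreover,
\begin{equation}
D_{i}(A)-D_{j}(A)=\sum_{k\neq i,j}\left[ p_{k}(a_{ik}-a_{jk})+q_{k}(a_{ki}-a_{kj})\right] +(p_{j}-q_{i})(a_{ij}-a_{ji}).  \label{diff}
\end{equation}

\begin{example}
\label{ex}Let $n=3$, $p=(\frac{3}{4},\frac{1}{2},\frac{1}{2})$ and $p^{\prime }=(\frac{1}{2},\frac{1}{2},\frac{1}{2})$. Let $w_{12}=w_{21}=2$, and let the other weights be $1$. The table gives four allocations for the problem $A$, to one decimal place.
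\begin{equation*}
A=\left(
\begin{array}{ccc}
0 & 60 & 40 \\
30 & 0 & 10 \\
40 & 20 & 0
\end{array}
\right) \qquad
\begin{tabular}{cccc}
Rule & Team 1 & Team 2 & Team 3 \\
$ES$ & $85$ & $60$ & $55$ \\
$CD$ & $140$ & $40$ & $20$ \\
$PS^{p}$ & $88.3$ & $54.5$ & $57.1$ \\
$W^{p^{\prime }w}$ & $79.3$ & $62.1$ & $58.6$
\end{tabular}
\end{equation*}
The rule $PS^{p}$ is not additive. It gives team $1$ the amount $\frac{2}{3}$ in $\one^{12}$ and $\frac{2}{5}$ in $\one^{21}$, but $1$ in their sum.
\end{example}

\subsection{Axioms}

We begin with the axioms taken from Berganti\~{n}os and Moreno-Ternero (2023b). Each condition is required for all problems and teams for which it makes sense. For a permutation $\pi $ of $N$, define $A^{\pi }$ by $a_{\pi (i)\pi (j)}^{\pi }=a_{ij}$. For $i\neq j$, let $L_{ij}$ be the subspace of $\MM$ in which $i$ and $j$ are interchangeable:
\begin{equation*}
L_{ij}=\{A\in \MM:a_{ij}=a_{ji},\text{ and }a_{ik}=a_{jk},\ a_{ki}=a_{kj}\text{ for all }k\neq i,j\}.
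\end{equation*}

\textbf{Additivity} $(AD)$: $R(A+B)=R(A)+R(B)$.

\textbf{Anonymity} $(AN)$: $R_{\pi (i)}(A^{\pi })=R_{i}(A)$ for each permutation $\pi $.

\textbf{Equal treatment of equals} $(ETE)$: If $a_{ik}=a_{jk}$ and $a_{ki}=a_{kj}$ for all $k\neq i,j$, then $R_{i}(A)=R_{j}(A)$.

\textbf{Weak equal treatment of equals} $(WETE)$: If $A\in L_{ij}$, then $R_{i}(A)=R_{j}(A)$.

\textbf{Home order preservation} $(HOP)$: If $a_{ik}\geq a_{jk}$ and $a_{ki}\geq a_{kj}$ for all $k\neq i,j$, and $a_{ij}\geq a_{ji}$, then $R_{i}(A)\geq R_{j}(A)$.

\textbf{Away order preservation} $(AOP)$: As $HOP$, with $a_{ji}\geq a_{ij}$ in place of $a_{ij}\geq a_{ji}$.

\textbf{Null team} $(NT)$: If $\alpha _{i}(A)=0$, then $R_{i}(A)=0$.

\textbf{Essential team} $(ET)$: If $\alpha _{i}(A)=||A||$, then $R_{i}(A)=\alpha _{i}(A)$.

\textbf{Maximum aspirations} $(MA)$: $R_{i}(A)\leq \alpha _{i}(A)$.

\textbf{Weak upper bound} $(WUB)$: $R_{i}(A)\leq ||A||$.

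\textbf{Non-negativity} $(NN)$: $R_{i}(A)\geq 0$.

\medskip

The next two axioms are our substitutes for \textit{additivity}. They look at one team at a time, and only compare its shares.

\textbf{Reinforcement} $(RE)$: If $s_{i}(A)=s_{i}(B)$, then $s_{i}(A+B)=s_{i}(A)$.

\textbf{Betweenness} $(BT)$: $RE$ holds and, if $s_{i}(A)<s_{i}(B)$, then
\begin{equation*}
s_{i}(A)<s_{i}(A+B)<s_{i}(B).
\end{equation*}

The following axiom says that a season has little effect on the shares when it is pooled with many copies of another.

\textbf{Continuity} $(CO)$: $\lim_{k\rightarrow \infty }s_{i}(kA+B)=s_{i}(A)$.

\medskip

The last axiom excludes the rules that divide equally whenever the two games of each pair draw the same audience, no matter how unequal the teams are.

\textbf{Sensitivity} $(SE)$: There is a symmetric matrix $A\in \PP$ with $R(A)\neq U(A)$.

\medskip

Note that $RE$ gives $s(kA)=s(A)$ for each positive integer $k$. By induction, $BT$ gives the following \textit{averaging property}. If $s_{i}(A^{r})\geq t$ for $r=1,\dots ,m$, then $s_{i}(A^{1}+\dots +A^{m})\geq t$, and this inequality is strict if one of the former is. The same holds with the inequalities reversed. In particular, $s_{i}$ is bounded by its extreme values on unit problems.

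\begin{proposition}
\label{rel}The axioms are related as follows.

$(1)$ $AD$ implies $BT$ and $CO$.

$(2)$ Each of $AN$, $ETE$, $HOP$ and $AOP$ implies $WETE$.

$(3)$ Each of $NT$, $ET$ and $MA$ implies $SE$.

$(4)$ A rule other than $U$ that satisfies $BT$, and either $HOP$ or $AOP$, satisfies $SE$.
\end{proposition}

\begin{proof}
$(1)$ Under $AD$, $s(kA+B)$ is the average of $s(A)$ and $s(B)$ with weights proportional to $k||A||$ and $||B||$.

$(2)$ A problem in $L_{ij}$ is fixed by the transposition of $i$ and $j$. It also meets the hypotheses of $ETE$, $HOP$ and $AOP$ for both orderings of the pair.

$(3)$ In $E^{12}$, the uniform rule gives $2/n$ to each team. But $ET$ gives $2$ to team $1$, whereas $NT$ and $MA$ give at most $0$ to team $3$.

$(4)$ Suppose that $SE$ fails, and let $i,j,k$ be distinct. In $\one^{ij}$, each team receives at least as much as $k$, by $HOP$ or $AOP$. Thus $s_{k}(\one^{ij})\leq 1/n$, with equality only if all shares are $1/n$. The same is true of $\one^{ji}$. As $s_{k}(E^{ij})=1/n$, averaging forces equality. Hence the rule agrees with $U$ on unit problems and, by averaging, on all problems.
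\end{proof}

\section{Known families of rules without additivity}

Berganti\~{n}os and Moreno-Ternero (2023a) characterize the general rules by \textit{additivity} and \textit{anonymity}. Our first theorem shows that \textit{reinforcement} is all that is needed from the former.

\begin{theorem}
\label{thm:general}A rule satisfies reinforcement and anonymity if and only if it is a general rule.
\end{theorem}

\begin{proof}
General rules are additive and anonymous, so they satisfy both axioms. Conversely, let $R$ satisfy $RE$ and $AN$. Let
\begin{equation*}
\Delta =\{(h,v)\in \mathbb{Q}^{2}:h\geq 0,\ v\geq 0,\ h+v\leq 1\},\qquad u_{i}(A)=\frac{(h_{i}(A),v_{i}(A))}{||A||}.
\end{equation*}
As $n\geq 3$, $u_{i}$ maps $\PP$ onto $\Delta $.

Fix $i$, and let $\bar{A}$ be the sum of the problems $A^{\pi }$ over all permutations $\pi $ fixing $i$. By $AN$, team $i$ has share $s_{i}(A)$ in each of them. By $RE$, $s_{i}(\bar{A})=s_{i}(A)$. In $\bar{A}$, the audience is constant across the home games of $i$, across its away games, and across the remaining games. Also, $u_{i}(\bar{A})=u_{i}(A)$. Thus, if $u_{i}(A)=u_{i}(B)$, then $\bar{A}$ and $\bar{B}$ have a common integer multiple, and so $s_{i}(A)=s_{i}(B)$. It follows that $s_{i}(A)=f(u_{i}(A))$ for some $f:\Delta \rightarrow \RR$. By $AN$, $f$ does not depend on $i$.

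Let $u^{1},u^{2},u^{3}\in \Delta $ add up to $(1,1)$. We claim that some problem $A$, in which only the games among teams $1,2,3$ have viewers, satisfies $u_{i}(A)=u^{i}$ for $i=1,2,3$. Write $u^{i}=(h^{i},v^{i})/m$ with integers $h^{i},v^{i}$ and $m>0$. Give team $i$ a number $h^{i}$ of home tokens and $v^{i}$ of away tokens. Call a home token and an away token compatible if they belong to different teams. A set of home tokens with two or more owners has all $m$ away tokens as neighbors. A non-empty set owned by $i$ alone has $m-v^{i}\geq h^{i}$ neighbors. By Hall's marriage theorem, there is a perfect matching of compatible tokens. Letting $a_{ij}$ count the home tokens of $i$ matched to away tokens of $j$ proves the claim. Therefore,
\begin{equation*}
f(u^{1})+f(u^{2})+f(u^{3})=1-(n-3)f(0,0).
\end{equation*}

Let $o=(\frac{1}{3},\frac{1}{3})$, and define $\varphi (u)=f(o+u)-f(o)$ on $\Delta -o$. The right-hand side above equals $3f(o)$. Hence,
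\begin{equation}
\varphi (u)+\varphi (u^{\prime })+\varphi (u^{\prime \prime })=0\quad \text{if }u,u^{\prime },u^{\prime \prime }\in \Delta -o\text{ and }u+u^{\prime }+u^{\prime \prime }=0.  \label{cauchy}
\end{equation}
The set $S$ of rational points of $[-\frac{1}{6},\frac{1}{6}]^{2}$ lies in $\Delta -o$. By (\ref{cauchy}), $\varphi $ is odd on $S$, and $\varphi (u+u^{\prime })=\varphi (u)+\varphi (u^{\prime })$ whenever $u,u^{\prime },u+u^{\prime }\in S$. As all points are rational, there are $x,y\in \RR$ with $\varphi (h,v)=xh+yv$ on $S$. If $u\in \Delta -o$, then $-u/2\in \Delta -o$, and (\ref{cauchy}) gives $\varphi (u)=-2\varphi (-u/2)$. Iterating until $S$ is reached extends the formula to $\Delta -o$. Thus, $f(h,v)=xh+yv+z$ on $\Delta $, for some $z\in \RR$. Since shares add up to one, $x+y+nz=1$ and $R=G^{xyz}$.
\end{proof}

\begin{remark}
Neither axiom can be omitted from Theorem \ref{thm:general}. The rule $PS^{p}$ in Example \ref{ex} satisfies $RE$. The rule with shares $\alpha _{i}^{2}/\sum_{j}\alpha _{j}^{2}$ satisfies $AN$. Neither is a general rule.
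\end{remark}

Consequently, replacing \textit{additivity} by \textit{reinforcement} in Theorems 1--4 of Berganti\~{n}os and Moreno-Ternero (2023b) does not change the set of rules satisfying the axioms. To state this explicitly, let $x^{\prime }=x+z$ and $y^{\prime }=y+z$ be the shares of the host and the visitor in a unit problem under $G^{xyz}$.

\begin{corollary}
\label{cor:anon}Let $R$ satisfy reinforcement and anonymity, so that $R=G^{xyz}$.

$(1)$ $R$ satisfies null team if and only if it is a generalized split rule.

$(2)$ $R$ satisfies essential team if and only if it is concede-and-divide.

$(3)$ $R$ satisfies maximum aspirations if and only if $x^{\prime }\leq 1$, $y^{\prime }\leq 1$ and $z\leq 0$.

$(4)$ $R$ satisfies home order preservation and weak upper bound if and only if $z\leq y^{\prime }\leq x^{\prime }\leq 1$.

$(5)$ $R$ satisfies home order preservation and non-negativity if and only if $0\leq z\leq y^{\prime }\leq x^{\prime }$.

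Statements $(4)$ and $(5)$ hold for away order preservation if $x^{\prime }$ and $y^{\prime }$ are interchanged.
\end{corollary}

\begin{proof}
Each condition is necessary, by the axioms applied to a unit problem. In $(2)$, this gives $x^{\prime }=y^{\prime }=1$, which are the parameters of $CD$. Sufficiency follows from $R_{i}(A)=x^{\prime }h_{i}(A)+y^{\prime }v_{i}(A)+z(||A||-\alpha _{i}(A))$ and
\begin{equation*}
R_{i}(A)-R_{j}(A)=\sum_{k\neq i,j}\left[ (x^{\prime }-z)(a_{ik}-a_{jk})+(y^{\prime }-z)(a_{ki}-a_{kj})\right] +(x^{\prime }-y^{\prime })(a_{ij}-a_{ji}),
\end{equation*}
which hold for each problem $A$.
\end{proof}

The families in $(3)$, $(4)$ and $(5)$, with their away versions, are the extended $EC$, $UC$ and $UE$ rules.\footnote{The range of parameters given for the extended $UE$ rules in the arXiv version of Berganti\~{n}os and Moreno-Ternero (2023b) omits the inequality $z\leq \min \{x^{\prime },y^{\prime }\}$. Both $HOP$ and $AOP$ impose it on unit problems, so we include it.}

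\section{New families of rules without additivity or anonymity}

The previous proof starts by comparing a problem with its permutations. \textit{Weak equal treatment of equals} allows no such comparison, and it only constrains the rule on finitely many proper subspaces of $\MM$. Nevertheless, a complete description is possible.

\begin{theorem}
\label{thm:main}A rule satisfies betweenness, continuity, weak equal treatment of equals and sensitivity if and only if it is a weighted score rule.
\end{theorem}

We need three lemmas. By a \textit{functional} we always mean a real linear function. The first lemma is the computation behind the characterization of additive rules satisfying $WETE$ in Berganti\~{n}os and Moreno-Ternero (2022c). We shall apply it to functionals describing the level sets of a rule. Call a list $(\lambda _{1},\dots ,\lambda _{n})$ of functionals on $\MM$ \textit{impartial} if $\lambda _{i}=\lambda _{j}$ on $L_{ij}$ for all $i\neq j$.

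\begin{lemma}
\label{lem:linear}For each impartial list there are $p,q\in \RR^{N}$, a number $c$ and a functional $m$ such that $p_{k}+q_{k}=c$ for all $k$, and
\begin{equation*}
\lambda _{i}(A)=\sum_{k\neq i}(p_{k}a_{ik}+q_{k}a_{ki})+m(A).
\end{equation*}
In particular,
\begin{equation}
\lambda _{i}(A)-\lambda _{j}(A)=\frac{c}{2}\left( \alpha _{i}(A)-\alpha _{j}(A)\right) \quad \text{for each symmetric }A\in \MM.  \label{sym}
\end{equation}
If $c\neq 0$, $\sum_{i}\mu _{i}=0$ and $\sum_{i}\mu _{i}\lambda _{i}$ vanishes on symmetric matrices, then $\mu =0$.
\end{lemma}

\begin{proof}
We have $\one^{ij}\in L_{kl}$ for distinct $k,l\notin \{i,j\}$. Hence we can define $m$ by $m(\one^{ij})=\lambda _{k}(\one^{ij})$, for any $k\neq i,j$. The functionals $\lambda _{i}^{\prime }=\lambda _{i}-m$ form an impartial list, and $\lambda _{i}^{\prime }$ vanishes on the unit problems in which $i$ does not play. For distinct $i,j,k$, evaluating at $\one^{ik}+\one^{jk}\in L_{ij}$ gives $\lambda _{i}^{\prime }(\one^{ik})=\lambda _{j}^{\prime }(\one^{jk})$. Call this value $p_{k}$. Likewise, $q_{k}=\lambda _{i}^{\prime }(\one^{ki})$ does not depend on $i$. Evaluating at $E^{ij}\in L_{ij}$ gives $p_{j}+q_{j}=p_{i}+q_{i}$. This proves the formula, and (\ref{sym}) follows.

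In the last statement, (\ref{sym}) shows that $\sum_{l}\mu _{l}\alpha _{l}$ vanishes on symmetric matrices. Its value at $E^{ij}+E^{ik}-E^{jk}$ is $4\mu _{i}$.
\end{proof}

We call $c$ the \textit{constant} of the list. By (\ref{sym}), for $j\neq i$,
\begin{equation}
c=\frac{\lambda _{i}(T^{i})-\lambda _{j}(T^{i})}{n-2}.  \label{const}
\end{equation}

\begin{lemma}
\label{lem:prop}Let $f\neq 0$ and $g$ be functionals on $L$, where $L$ is $\MM$ or some $L_{ij}$. Each of the following conditions implies that $g=\kappa f$ for some $\kappa \geq 0$.

$(i)$ $fg\geq 0$ on an open subset of $L$ containing a zero of $f$.

$(ii)$ $fg\geq 0$ on $\PP\cap L$, and $f$ takes both signs on $\PP\cap L$.
\end{lemma}

\begin{proof}
$(i)$ Choose $Y$ with $f(Y)=1$. For each zero $X$ of $f$ in the open set, and each $\theta $ near $0$, we have $(fg)(X+\theta Y)=\theta (g(X)+\theta g(Y))\geq 0$. Hence $g(X)=0$ and $g(Y)\geq 0$. Thus $g$ vanishes on $\ker f$, and $g=g(Y)f$.

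$(ii)$ The space $L$ has a basis of $0$--$1$ matrices with disjoint supports. Its problems are the non-zero integer points of the corresponding non-negative orthant. By scaling and taking limits, $fg\geq 0$ on this orthant. As $f$ takes both signs there, it has a zero in the interior, and $(i)$ applies.
\end{proof}

From now on, we write $d_{i}=s_{i}-\frac{1}{n}$. Thus $d$ takes its values in
\begin{equation*}
H=\Big\{ \tau \in \RR^{N}:\sum_{i}\tau _{i}=0\Big\} .
\end{equation*}
The third lemma adapts to integer audiences the familiar fact that betweenness makes indifference sets flat (Dekel, 1986; Chew, 1989).

\begin{lemma}
\label{lem:level}Let $R$ satisfy $BT$ and $CO$. If $d_{i}$ takes values both above and below $t$, then there is a functional $\lambda $ with $\sgn\lambda (A)=\sgn(d_{i}(A)-t)$ for all $A\in \PP$.
\end{lemma}

\begin{proof}
Let $\PP^{+}$ and $\PP^{-}$ be the sets of problems where $d_{i}>t$ and $d_{i}<t$. They are non-empty, disjoint and closed under addition. Hence $K=\{A-B:A\in \PP^{+},B\in \PP^{-}\}$ is a set of integer matrices that is closed under addition and does not contain $0$. If $0$ were a convex combination of elements of $K$, the coefficients could be chosen rational, and clearing denominators would give $0\in K$. By separation, some functional $\lambda \neq 0$ is non-negative on $K$. Replacing $A$ or $B$ by large multiples shows that $\lambda \geq 0$ on $\PP^{+}$ and $\lambda \leq 0$ on $\PP^{-}$.

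Suppose that $d_{i}(A)=t$. By $BT$, for all $k$, we have $kA+B\in \PP^{+}$ if $B\in \PP^{+}$, and $kA+B\in \PP^{-}$ if $B\in \PP^{-}$. Thus $\lambda (A)=0$.

Suppose now that $\lambda (A)=0$ for some $A\in \PP^{+}$. For each problem $C$, $CO$ gives $kA+C\in \PP^{+}$ for large $k$, so $\lambda (C)\geq 0$. In particular, $\lambda (B)=0$ for $B\in \PP^{-}$. The same argument, applied to $B$, gives $\lambda (C)\leq 0$ for each problem $C$. Then $\lambda =0$, a contradiction. Hence $\lambda >0$ on $\PP^{+}$ and, symmetrically, $\lambda <0$ on $\PP^{-}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Under $W^{pw}$, $s(kA+B)$ is the average of $s(A)$ and $s(B)$ with weights proportional to $k|w(A)|$ and $|w(B)|$. This gives $BT$ and $CO$. Formula (\ref{diff}) gives $WETE$, and $D_{i}(E^{ij})=1-\frac{2}{n}\neq 0$ gives $SE$.

Conversely, let $R$ satisfy the four axioms. The plan is as follows. For each level $t$ near zero, the hyperplanes on which the teams reach level $t$ are described by an impartial list (Steps 1 and 2). As shares add up to one, the lists for different levels are linearly related (Step 3). These relations determine them (Steps 4 and 5). We then extend the resulting formula to all problems (Steps 6 and 7). Since $d(kA)=d(A)$, we regard $d$ as defined on all non-zero, non-negative rational matrices in $\MM$.

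\medskip\noindent\textbf{Step 1.} \textit{We may assume that, for all $i\neq j$,}
\begin{equation}
d_{i}(E^{ij})>0>d_{i}(J-E^{ij})\quad \text{and}\quad d_{i}(T^{i})>0>d_{j}(T^{i}).  \label{signs}
\end{equation}

By $WETE$, $d_{i}(E^{ij})=d_{j}(E^{ij})$. Call this number $\delta _{ij}$. For $k\neq i,j$, $WETE$ gives $d_{k}(E^{ij})=-2\delta _{ij}/(n-2)$. Each symmetric problem is a sum of problems $E^{ij}$. By $SE$ and averaging, some $\delta _{ij}$ is therefore non-zero. The rule $2U-R$ also satisfies the four axioms, and it has $-d$ in place of $d$. Moreover, $2U-W^{pw}=W^{p,-w}$. Thus we may assume that some $\delta _{ij}$ is positive.

Suppose that $\delta _{ik}>0\geq \delta _{jk}$ for distinct $i,j,k$. By averaging, $d_{i}>0>d_{j}$ at $E^{ik}+E^{jk}$. This problem lies in $L_{ij}$, which contradicts $WETE$. Hence positivity passes from a pair to each pair that overlaps it, and all $\delta _{ij}$ are positive.

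By $WETE$, $d(J)=0$. Averaging then gives $d_{i}(J-E^{ij})<0$, as well as $d_{i}(T^{i})>0$. As $T^{i}\in L_{jk}$ for distinct $j,k\neq i$, we have $d_{j}(T^{i})=-d_{i}(T^{i})/(n-1)<0$. This proves (\ref{signs}).

Fix $\varepsilon >0$ smaller than the absolute values of all the numbers in (\ref{signs}).

\medskip\noindent\textbf{Step 2.} \textit{For $|t|<\varepsilon $ there are impartial lists $\Lambda ^{t}=(\lambda _{1}^{t},\dots ,\lambda _{n}^{t})$ with constant $1$ such that $\Lambda ^{t}\rightarrow \Lambda ^{0}$ as $t\rightarrow 0$, and}
\begin{equation}
\sgn\lambda _{i}^{t}(A)=\sgn(d_{i}(A)-t)\quad \text{for all }A\in \PP\text{ and }i\in N.  \label{level}
\end{equation}

Let $t\neq 0$. Lemma \ref{lem:level} gives functionals satisfying (\ref{level}). Their values at $J$ have the sign of $-t$, so we can multiply them by positive numbers to make these values equal. On the problems of $L_{ij}$, $\lambda _{i}^{t}$ and $\lambda _{j}^{t}$ have the same sign, by $WETE$. Both signs occur, at $E^{ij}$ and $J-E^{ij}$. By Lemma \ref{lem:prop}, the two functionals are proportional on $L_{ij}$. They have the same non-zero value at $J\in L_{ij}$, so they coincide on $L_{ij}$. The list is thus impartial. Its constant is positive, by (\ref{const}) and the choice of $\varepsilon $. Dividing by the constant defines $\Lambda ^{t}$.

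For the level $0$, let $f_{1},\dots ,f_{n}$ be functionals given by Lemma \ref{lem:level}. Fix a norm $|\cdot |$ on the space of lists, and let $\Lambda =(\lambda _{1},\dots ,\lambda _{n})$ be an accumulation point of $\Lambda ^{t}/|\Lambda ^{t}|$ as $t\rightarrow 0$. It is impartial and has norm one. By (\ref{level}), $f_{i}\lambda _{i}\geq 0$ on $\PP$. By Lemma \ref{lem:prop}, $\lambda _{i}=\kappa _{i}f_{i}$ with $\kappa _{i}\geq 0$. Impartiality gives
\begin{equation*}
\kappa _{i}f_{i}(E^{ij})=\kappa _{j}f_{j}(E^{ij}),
\end{equation*}
where $f_{i}(E^{ij})$ and $f_{j}(E^{ij})$ are positive. Hence all $\kappa _{i}$ are positive and their ratios are determined. The accumulation point is therefore unique, and $\Lambda ^{t}/|\Lambda ^{t}|\rightarrow \Lambda $. The list $\Lambda $ satisfies (\ref{level}) for $t=0$, so its constant $c$ is positive. By (\ref{const}), $1/|\Lambda ^{t}|\rightarrow c$. It suffices to set $\Lambda ^{0}=\Lambda /c$.

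\medskip\noindent\textbf{Step 3.} \textit{Any $n-1$ of the functionals $\lambda _{i}^{0}$ are linearly independent. Moreover, after reducing $\varepsilon $, the following holds. If $\tau \in H$ and $|\tau _{j}|<\varepsilon $ for all $j$, then each $\lambda _{i}^{\tau _{i}}$ is a linear combination of the functionals $\lambda _{j}^{\tau _{j}}$, $j\neq i$.}

Fix $i$, and suppose that $\sum_{j\neq i}\mu _{j}\lambda _{j}^{0}=0$. The numbers $\lambda _{j}^{0}(T^{i})$, $j\neq i$, are equal and negative. Thus $\sum_{j\neq i}\mu _{j}=0$, and Lemma \ref{lem:linear} gives $\mu _{j}=0$ for all $j\neq i$.

These independent functionals vanish at $J\in \MM_{++}$. By Step 2, if $\varepsilon $ is small enough, the functionals $\lambda _{j}^{\tau _{j}}$, $j\neq i$, are also independent, and their common kernel $K$ meets $\MM_{++}$. (The orthogonal projection of $J$ on $K$ is close to $J$.) We choose one $\varepsilon $ that works for all $i$.

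Suppose that $\lambda _{i}^{\tau _{i}}(X)>0$ for some $X\in K\cap \MM_{++}$. By independence, we can move $X$ slightly so that all $n$ functionals $\lambda _{j}^{\tau _{j}}$ become positive. They are then positive at some rational $A\in \MM_{++}$. By (\ref{level}), $d_{j}(A)>\tau _{j}$ for all $j$. This is impossible, as $d(A)$ and $\tau $ both lie in $H$. The case $\lambda _{i}^{\tau _{i}}(X)<0$ is excluded in the same way. Hence $\lambda _{i}^{\tau _{i}}$ vanishes on a non-empty open subset of $K$, and so on $K$. This proves the statement.

\medskip\noindent\textbf{Step 4.} \textit{There is $p\in \RR^{N}$ such that $\lambda _{i}^{0}=D_{i}$ for all $i$.}

By Step 3, $\sum_{i}\mu _{i}\lambda _{i}^{0}=0$ for some $\mu \neq 0$. By Lemma \ref{lem:linear}, $\sum_{i}\mu _{i}\neq 0$, so we may take $\sum_{i}\mu _{i}=1$. We show that all $\mu _{i}$ are equal.

Let $b(t)$ be the common value of $\lambda _{1}^{t},\dots ,\lambda _{n}^{t}$ at $J$. Take $0<t<\varepsilon /(n-1)$ and $u=-(n-1)t$. For each $i$, Step 3 gives $\lambda _{i}^{u}=\sum_{j\neq i}\theta _{j}\lambda _{j}^{t}$ for some coefficients $\theta _{j}$. The functionals on the right agree with each other at $J$, and also at $T^{i}$. Hence, for $j\neq i$,
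\begin{equation*}
\frac{\lambda _{i}^{u}(T^{i})}{\lambda _{j}^{t}(T^{i})}=\sum_{k\neq i}\theta _{k}=\frac{b(u)}{b(t)}.
\end{equation*}
The last ratio does not depend on $i$. Letting $t\rightarrow 0$, we find that the negative number $\rho =\lambda _{i}^{0}(T^{i})/\lambda _{j}^{0}(T^{i})$ does not depend on $i$ either. Evaluating $\sum_{k}\mu _{k}\lambda _{k}^{0}=0$ at $T^{i}$ gives $\rho \mu _{i}+1-\mu _{i}=0$. Thus $\mu _{i}=1/(1-\rho )$ for all $i$, and $\sum_{i}\lambda _{i}^{0}=0$.

By Lemma \ref{lem:linear}, $\lambda _{i}^{0}=V_{i}+m$ for the scores of some $p$. Summing over $i$ gives $m=-\frac{1}{n}\sum_{j}V_{j}$, as required.

\medskip\noindent\textbf{Step 5.} \textit{There is a functional $w$ with $w(J)>0$ such that $\lambda _{i}^{t}=D_{i}-tw$ for all $i$ and all rational $t$ with $|t|<\varepsilon $.}

We first consider a single level $t\neq 0$. Let $Z$ be the span of $D_{1},\dots ,D_{n}$. Its members vanish at $J$. As $\sum_{i}D_{i}=0$, each of them can be written with coefficients adding up to zero. By Lemma \ref{lem:linear}, no non-zero member of $Z$ vanishes on all symmetric matrices.

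Let $i,j,k$ be distinct. Step 3, with level $t$ for $i$, level $-t$ for $j$ and level $0$ for the rest, gives $\lambda _{i}^{t}\in Z+\RR\lambda _{j}^{-t}$. Likewise, $\lambda _{j}^{-t}\in Z+\RR\lambda _{k}^{t}$. Hence $\lambda _{i}^{t}-\theta \lambda _{k}^{t}\in Z$ for some $\theta $, and evaluating at $J$ gives $\theta =1$. So $(\lambda _{i}^{t}-\lambda _{k}^{t})-(D_{i}-D_{k})$ belongs to $Z$. By (\ref{sym}), it vanishes on symmetric matrices, and it is therefore zero. Thus $\lambda _{i}^{t}-D_{i}$ does not depend on $i$, and we can write
\begin{equation*}
\lambda _{i}^{t}=D_{i}-tw^{t}\quad \text{for all }i.
\end{equation*}
By (\ref{level}), $w^{t}(J)>0$.

We now compare levels. Fix a rational $r\in (0,\varepsilon )$. Call $t\in (-\varepsilon ,\varepsilon )$ \textit{good} if $t=0$ or $w^{t}=w^{r}$. We claim that, if $u$ and $u^{\prime }$ are good and $t=-u-u^{\prime }$ satisfies $|t|<\varepsilon $, then $t$ is good.

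We may assume that $t\neq 0$. Let $\tau \in H$ be a rearrangement of $(t,u,u^{\prime },0,\dots ,0)$, with the entry $t$ in position $i$. Let $X\in \MM$ satisfy
\begin{equation}
D(X)=\tau \quad \text{and}\quad w^{r}(X)=1.  \label{fibre}
\end{equation}
For $j\neq i$, the level $\tau _{j}$ is good, so $\lambda _{j}^{\tau _{j}}(X)=0$. By Step 3, $\lambda _{i}^{t}(X)=0$. This says that $w^{t}(X)=1=w^{r}(X)$. It remains to check that the solutions of (\ref{fibre}), for all rearrangements $\tau $, span $\MM$. The linear map $(D,w^{r}):\MM\rightarrow H\times \RR$ is onto, because $D$ has rank $n-1$, $D(J)=0$ and $w^{r}(J)\neq 0$. As $\tau $ is not constant, the differences between its rearrangements include a non-zero multiple of the difference between any two coordinate vectors. Hence the vectors $(\tau ,1)$ span $H\times \RR$, and their full preimages span $\MM$. The claim follows.

Taking $u^{\prime }=0$ shows that the opposite of a good level is good. By induction, all integer multiples of $r$ in $(-\varepsilon ,\varepsilon )$ are good. Any two non-zero rationals in this interval are integer multiples of a common $r$. Thus $w^{t}$ is the same functional $w$ for all of them.

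\medskip\noindent\textbf{Step 6.} \textit{Let $O=\{X\in \MM_{++}:w(X)>0\}$ and $F=D/w$. Then $d=F$ at each rational point of $O$.}

The set $O$ is open and convex, and contains $J$. The map $F:O\rightarrow H$ is continuous and sends segments onto segments. It is also an open map, as $(D,w)$ is onto $H\times \RR$. Hence $\Omega =F(O)$ is an open convex subset of $H$ containing $0$.

Say that $t\in \RR$ is \textit{exact} for $i$ if $\sgn(d_{i}(A)-t)=\sgn(D_{i}(A)-tw(A))$ for all $A\in \PP$. Let $I_{i}$ be the largest open interval containing $0$ whose rational points are all exact for $i$. By Step 5, it contains $(-\varepsilon ,\varepsilon )$. Comparing with rational levels on either side of $F_{i}(A)$ shows that
\begin{equation}
d_{i}(A)=F_{i}(A)\quad \text{if }A\in O\text{ is rational and }F_{i}(A)\in I_{i}.  \label{agree}
\end{equation}
It is thus enough to prove that $\Omega $ is contained in the box $Q=\prod_{i}I_{i}$.

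Suppose not. Multiplying a point of $\Omega \setminus Q$ by a number slightly larger than one gives a point $\tau \in \Omega $ outside the closure of $Q$. For $i\neq j$, and finite endpoints $e_{i}$ of $I_{i}$ and $e_{j}$ of $I_{j}$, the equation $\tau _{i}/e_{i}=\tau _{j}/e_{j}$ defines a proper subspace of $H$, because $n\geq 3$. After a small perturbation, $\tau $ lies in none of these finitely many subspaces. The segment from $0$ to $\tau $ then leaves $Q$ at a point $\tau ^{\ast }\in \Omega $ such that $\tau _{i}^{\ast }$ is an endpoint of $I_{i}$ for one team $i$, and $\tau _{j}^{\ast }\in I_{j}$ for all $j\neq i$.

Choose an open set $O^{\prime }\subseteq O$ that contains a preimage of $\tau ^{\ast }$ and on which $F_{j}\in I_{j}$ for all $j\neq i$. At the rational points of $O^{\prime }$, (\ref{agree}) gives $d_{j}=F_{j}$ for $j\neq i$. As $d$ and $F$ take values in $H$, also $d_{i}=F_{i}$ there. The set $F_{i}(O^{\prime })$ is an open neighborhood of $\tau _{i}^{\ast }$. Let $t$ belong to it. Then $d_{i}$ takes values on both sides of $t$, so Lemma \ref{lem:level} provides a functional $\lambda \neq 0$ for this level. The product of $\lambda $ and $D_{i}-tw$ is non-negative at the rational points of $O^{\prime }$, and hence on $O^{\prime }$. The functional $D_{i}-tw$ is non-zero, and it has a zero in $O^{\prime }$. By Lemma \ref{lem:prop}, $\lambda $ is a positive multiple of it. So each $t$ near $\tau _{i}^{\ast }$ is exact for $i$, contradicting the maximality of $I_{i}$.

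\medskip\noindent\textbf{Step 7.} \textit{All the numbers $w_{ij}=w(\one^{ij})$ are positive, and $R=W^{pw}$.}

By averaging, $d$ is bounded. By Step 6, there is thus a number $M$ such that $|D_{k}|\leq Mw$ on the closure of $O$, for all $k$.

Suppose that some $w_{ij}$ is negative. As $w(J)>0$, the hyperplane $\ker w$ meets $\MM_{++}$. The intersection lies in the closure of $O$, so $D$ vanishes on it, and hence on $\ker w$. Since $D(J)=0$, we get $D=0$, which is false. Therefore all $w_{ij}$ are non-negative, and $O=\MM_{++}$.

Suppose that some $w_{ij}$ is zero. Then $D(\one^{ij})=0$, so $d(A+\one^{ij})=d(A)$ for each problem $A\in \MM_{++}$. By $BT$, $d(A)=d(\one^{ij})$ for all such $A$. Then $F$ is constant, although $\Omega $ is open in $H$. Hence all $w_{ij}$ are positive.

Finally, for each $A\in \PP$, $CO$ and Step 6 give
\begin{equation*}
d(A)=\lim_{k\rightarrow \infty }d(kA+J)=\lim_{k\rightarrow \infty }\frac{kD(A)}{kw(A)+w(J)}=\frac{D(A)}{w(A)},
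\end{equation*}
which completes the proof.
\end{proof}

\begin{remark}
\label{indep main}None of the four axioms can be omitted from Theorem \ref{thm:main}.

$(1)$ Let $\beta _{0}=0$ and $\beta _{i}(A)=\sum_{j\leq i}\alpha _{j}(A)/(2||A||)$. Let $R^{1}$ have shares
\begin{equation*}
s_{i}(A)=\log _{2}\frac{1+\beta _{i}(A)}{1+\beta _{i-1}(A)}.
\end{equation*}
They add up to one. Each is a continuous, strictly increasing function of a ratio of two functionals that are positive on $\PP$. Thus $R^{1}$ satisfies $BT$ and $CO$. It satisfies $NT$, and hence $SE$, but it fails $WETE$ at $E^{12}$. When $\one^{12}$ and $\one^{23}$ are pooled, the weight on the first problem is $\log \frac{5}{4}/\log \frac{3}{2}\approx 0.550$ for team $1$, and $1-\log \frac{8}{7}/\log \frac{4}{3}\approx 0.536$ for team $3$. So $BT$ and $CO$ do not imply the vector condition of Billot et al.\ (2005).

$(2)$ Let $\eta _{1}=\eta _{2}=n-2$ and $\eta _{k}=-2$ for $k\geq 3$. Let $R^{2}$ have shares
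\begin{equation*}
s_{i}(A)=\frac{1}{n}+\eta _{i}\max \left\{ 0,\frac{a_{12}+a_{21}}{||A||}-\frac{1}{2}\right\} .
\end{equation*}
If the maximum is positive, neither $1$ nor $2$ is interchangeable with a team $k\geq 3$. Thus $R^{2}$ satisfies $WETE$, as well as $CO$ and $SE$. It fails $BT$ when $E^{12}$ and $E^{13}$ are pooled. It does satisfy the version of $BT$ with weak inequalities, so strictness is needed too.

$(3)$ Consider $W^{pw}$ with $p_{k}=\frac{1}{2}$ for all $k$, $w_{12}=\frac{1}{2}$, and all other weights equal to $1$. The multiples of $\one^{12}$ are the only maximizers of $d_{1}$ and $d_{2}$, and the only minimizers of $d_{k}$ for $k\geq 3$. Let $R^{3}$ be obtained by doubling $d$ at these problems. It satisfies $BT$, $WETE$ and $SE$, but fails $CO$.

$(4)$ The uniform rule satisfies $BT$, $CO$ and $WETE$, but fails $SE$. For $n=3$, the same is true of the rule with shares $(\frac{1}{3}+\gamma ^{3},\frac{1}{3}-\gamma ^{3},\frac{1}{3})$, where
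\begin{equation*}
\gamma (A)=\frac{a_{12}+a_{23}+a_{31}-a_{21}-a_{32}-a_{13}}{||A||},
\end{equation*}
because $\gamma $ vanishes on each $L_{ij}$. Hence, without $SE$, shares need not be ratios of functionals.
\end{remark}

We can now give the counterparts of the four theorems of Berganti\~{n}os and Moreno-Ternero (2023b). Statements $(1)$ and $(2)$ correspond to their Theorem 1, and the other three to their Theorems 2, 3 and 4. By Proposition \ref{rel}, each of our axioms is one of theirs or follows from one of theirs.

\begin{theorem}
\label{thm:five}A rule satisfies betweenness, continuity, and

$(1)$ weak equal treatment of equals and null team if and only if it is a proportional score rule;

$(2)$ weak equal treatment of equals and essential team if and only if it is concede-and-divide;

$(3)$ weak equal treatment of equals and maximum aspirations if and only if it is a weighted score rule with positive weights and the following property. For each team $i$, each unit problem $B$ in which $i$ plays and each unit problem $C$ in which it does not, the shares $\xi =s_{i}(B)$ and $\zeta =s_{i}(C)$, given by (\ref{unit}), satisfy
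\begin{equation}
\xi \leq 1,\qquad \zeta \leq 0,\qquad w(B)\xi -w(C)(1-\zeta )\leq 2\sqrt{w(B)w(C)(\xi -1)\zeta }\,;  \label{MA}
\end{equation}

$(4)$ home order preservation and weak upper bound if and only if it is the uniform rule or a weighted score rule with positive weights such that, for all $i\neq j$,
\begin{equation*}
p_{j}\geq q_{i}\geq 0\quad \text{and}\quad w_{ij}\geq p_{j}-\frac{q_{i}}{n-1};
\end{equation*}

$(5)$ home order preservation and non-negativity if and only if it is the uniform rule or a weighted score rule with positive weights such that, for all $i\neq j$,
\begin{equation*}
p_{j}\geq q_{i}\geq 0\quad \text{and}\quad w_{ij}\geq p_{j}+q_{i}.
\end{equation*}

Statements $(4)$ and $(5)$ hold for away order preservation if $p_{j}$ and $q_{i}$ are interchanged.
\end{theorem}

\begin{proof}
The uniform rule satisfies the axioms in $(4)$ and $(5)$. By Proposition \ref{rel} and Theorem \ref{thm:main}, any other rule satisfying one of the five lists of axioms is a weighted score rule, and the uniform rule satisfies none of the first three lists. All weighted score rules satisfy $BT$, $CO$ and $WETE$. It remains to determine when $W^{pw}$ satisfies the other axioms.

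$(1)$ By (\ref{unit}), $NT$ requires $w_{ij}=p_{j}+q_{i}=1+p_{j}-p_{i}$. Then $w_{ij}+w_{ji}=2$, so the weights are positive. Hence $|p_{i}-p_{j}|<1$ for all $i,j$, and the rule is $PS^{p}$. Conversely, a null team has score zero.

$(2)$ $ET$ requires $x_{ij}=y_{ij}=1$. By (\ref{unit}), $p_{j}=q_{i}$, that is, $p_{i}+p_{j}=1$ for all $i\neq j$. As $n\geq 3$, each $p_{k}$ equals $\frac{1}{2}$. Then $x_{ij}=1$ gives $w_{ij}=\frac{n-2}{2(n-1)}$, so the rule is $CD$. Conversely, $CD_{i}(A)=\alpha _{i}(A)$ whenever $\alpha _{i}(A)=||A||$.

$(3)$ For $k\neq i,j$, we have $s_{k}(E^{ij})=\frac{1}{n}\left( 1-2/w(E^{ij})\right) $. Under $MA$ this is at most zero, so the weights are positive. Assume from now on that they are.

Let $i$, $B$ and $C$ be as in the statement, and let $k,l$ be non-negative integers, not both zero. For team $i$ in the problem $kB+lC$, $MA$ reads
\begin{equation}
\frac{kw(B)\xi +lw(C)\zeta }{kw(B)+lw(C)}\leq \frac{k}{k+l}.  \label{two}
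\end{equation}
Equivalently,
\begin{equation*}
w(B)(1-\xi )k^{2}+\left[ w(C)(1-\zeta )-w(B)\xi \right] kl-w(C)\zeta \,l^{2}\geq 0.
\end{equation*}
By scaling and taking limits, this holds for all such integers if and only if it holds for all real $k,l\geq 0$. A form $c_{1}k^{2}+c_{2}kl+c_{3}l^{2}$ is non-negative on that quadrant if and only if $c_{1}\geq 0$, $c_{3}\geq 0$ and $c_{2}\geq -2\sqrt{c_{1}c_{3}}$. Hence (\ref{MA}) is equivalent to (\ref{two}) holding for all $k,l$. In particular, it is necessary.

Conversely, assume (\ref{MA}). Let $A\in \PP$, $k=\alpha _{i}(A)$ and $l=||A||-k$. Write $A$ as the sum of unit problems $B^{1},\dots ,B^{k}$ in which $i$ plays and $C^{1},\dots ,C^{l}$ in which it does not. If $k=0$ or $l=0$, averaging gives $s_{i}(A)\leq 0$ or $s_{i}(A)\leq 1$, as required. Otherwise,
\begin{equation*}
kl\,A=\sum_{r=1}^{k}\sum_{r^{\prime }=1}^{l}\left( kB^{r}+lC^{r^{\prime }}\right) .
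\end{equation*}
By (\ref{two}) and averaging, $s_{i}(A)\leq k/(k+l)$. That is, $R_{i}(A)\leq \alpha _{i}(A)$.

$(4)$ and $(5)$ At $\one^{ij}$, $HOP$ requires $x_{ij}\geq y_{ij}\geq z_{ij}$, that is, $p_{j}/w_{ij}\geq q_{i}/w_{ij}\geq 0$. Negative weights would give $p_{k}\leq 0$ and $q_{k}\leq 0$, against $p_{k}+q_{k}=1$. So the weights are positive and $p_{j}\geq q_{i}\geq 0$ for all $i\neq j$. By (\ref{diff}), these conditions also suffice for $HOP$. By averaging, $WUB$ and $NN$ need only be checked on unit problems. Given $HOP$, they amount to $x_{ij}\leq 1$ and $z_{ij}\geq 0$, respectively. By (\ref{unit}), these are the stated bounds on $w_{ij}$. For $AOP$, the same argument applies with $y_{ij}\geq x_{ij}\geq z_{ij}$.
\end{proof}

The two parts of Theorem 1 in Berganti\~{n}os and Moreno-Ternero (2023b) thus react differently when both of its common axioms are weakened. Under \textit{essential team}, no new rule appears. Under \textit{null team}, the generalized split rules, which are the rules $PS^{p}$ with constant $p$, become part of a family with one parameter per team. Non-additive rules also appear in $(3)$, $(4)$ and $(5)$. Indeed, take $p_{k}=\frac{1}{2}$ for all $k$. Any constant weight in $\left( \frac{n-2}{2(n-1)},1\right) $ satisfies (\ref{MA}) strictly, and any constant weight above $1$ satisfies the bounds on $w_{ij}$ in $(4)$ and $(5)$ strictly. Changing a single weight slightly preserves these inequalities and destroys \textit{additivity}.

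Finally, Theorem 1 in Berganti\~{n}os and Moreno-Ternero (2020a) characterizes $ES$ and $CD$ by \textit{additivity}, \textit{equal treatment of equals} and, respectively, \textit{null team} and \textit{essential team}. It can be strengthened as follows.

\begin{corollary}
\label{cor:ES}Among the rules satisfying betweenness, continuity and equal treatment of equals, the equal-split rule is the only one satisfying null team, and concede-and-divide is the only one satisfying essential team.
\end{corollary}

\begin{proof}
Both rules satisfy the corresponding axioms. The second statement follows from Theorem \ref{thm:five}$(2)$. For the first, Theorem \ref{thm:five}$(1)$ shows that the rule is some $PS^{p}$. At $\one^{ij}$, $ETE$ gives $p_{j}=q_{i}$. Hence each $p_{k}$ equals $\frac{1}{2}$, and the rule is $ES$.
\end{proof}

\begin{remark}
\label{real}If audiences may be any non-negative real numbers, all our characterizations hold for rules that are continuous, in the usual sense, on non-zero matrices. For such a rule, $RE$ gives $s(kA+B)=s(A+B/k)$, and hence $CO$. If $SE$ holds at a real matrix, it holds at a nearby rational one, and so at an integer one. Our results then identify the rule on integer matrices. Scaling and continuity extend the formula to real matrices. The converse implications extend in the same way.
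\end{remark}

\section{Conclusion}

We have examined how much of the theory of broadcasting problems survives when \textit{additivity} is reduced to comparisons between the shares of a single team. For anonymous rules, nothing is lost, as \textit{reinforcement} already forces a general rule. Under \textit{weak equal treatment of equals}, the sensitive rules satisfying \textit{betweenness} and \textit{continuity} are the weighted score rules. Within this family, \textit{null team} selects the proportional score rules, and \textit{essential team} selects concede-and-divide.

We have not classified the rules that satisfy the other three axioms of Theorem \ref{thm:main} but fail \textit{sensitivity}. Apart from the uniform rule, they are excluded by each combination of axioms in Theorem \ref{thm:five}. With three teams, their shares need not be ratios of linear functions. Whether this can also happen in large leagues is left open.

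\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Acz\'{e}l, J., Wagner, C., 1980. A characterization of weighted arithmetic means. \textit{SIAM Journal on Algebraic and Discrete Methods} 1, 259--260.

\item Berganti\~{n}os, G., Moreno-Ternero, J.D., 2020a. Sharing the revenues from broadcasting sport events. \textit{Management Science} 66, 2417--2431.

\item Berganti\~{n}os, G., Moreno-Ternero, J.D., 2020b. Allocating extra revenues from broadcasting sports leagues. \textit{Journal of Mathematical Economics} 90, 65--73.

\item Berganti\~{n}os, G., Moreno-Ternero, J.D., 2021. Compromising to share the revenues from broadcasting sports leagues. \textit{Journal of Economic Behavior and Organization} 183, 57--74.

\item Berganti\~{n}os, G., Moreno-Ternero, J.D., 2022a. On the axiomatic approach to sharing the revenues from broadcasting sports leagues. \textit{Social Choice and Welfare} 58, 321--347.

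\item Berganti\~{n}os, G., Moreno-Ternero, J.D., 2022b. Monotonicity in sharing the revenues from broadcasting sports leagues. \textit{European Journal of Operational Research} 297, 338--346.

\item Berganti\~{n}os, G., Moreno-Ternero, J.D., 2022c. Separable rules to share the revenues from broadcasting sports leagues. \textit{Economics Letters} 211, 110233.

\item Berganti\~{n}os, G., Moreno-Ternero, J.D., 2023a. Decentralized revenue sharing from broadcasting sports. \textit{Public Choice} 194, 27--44.

\item Berganti\~{n}os, G., Moreno-Ternero, J.D., 2023b. Anonymity in sharing the revenues from broadcasting sports leagues. arXiv:2303.17897.

\item Berganti\~{n}os, G., Moreno-Ternero, J.D., 2026. The economics of sportscast revenue sharing. arXiv:2601.02039.

\item Billot, A., Gilboa, I., Samet, D., Schmeidler, D., 2005. Probabilities as similarity-weighted frequencies. \textit{Econometrica} 73, 1125--1136.

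\item Blaschke, W., Bol, G., 1938. \textit{Geometrie der Gewebe}. Springer, Berlin.

\item Chew, S.H., 1983. A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox. \textit{Econometrica} 51, 1065--1092.

\item Chew, S.H., 1989. Axiomatic utility theories with the betweenness property. \textit{Annals of Operations Research} 19, 273--298.

\item Dekel, E., 1986. An axiomatic characterization of preferences under uncertainty: weakening the independence axiom. \textit{Journal of Economic Theory} 40, 304--318.

\item Hamze Bajgiran, H., Owhadi, H., 2021. Aggregation of models, choices, beliefs, and preferences. arXiv:2111.11630.

\item Smith, J.H., 1973. Aggregation of preferences with variable electorate. \textit{Econometrica} 41, 1027--1041.

\item Young, H.P., 1975. Social choice scoring functions. \textit{SIAM Journal on Applied Mathematics} 28, 824--838.
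\end{list}

\end{document}
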